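\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,tcolorbox}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\m}{\mathbf m}
\newcommand{\w}{\mathbf w}
\newcommand{\vv}{\mathbf v}
\newcommand{\av}{\mathbf a}
\newcommand{\ov}{\mathbf o}
\newcommand{\gv}{\mathbf g}
\newcommand{\G}{\mathbf G}
\newcommand{\A}{\mathbf A}
\newcommand{\W}{\mathbf W}
\newcommand{\Sv}{\mathbf S}
\newcommand{\one}{\mathbf 1}
\newcommand{\varp}{\bm\varepsilon}
\newcommand{\te}{\tau_{\mathrm{eff}}}
\newcommand{\pool}{\operatorname{pool}}

\title{The Critical Spectral Norm of\\ Smoothed Majority Vote Classifiers}
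\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smoothed Majority Vote classifier runs a ReLU network with Gaussian noise on its weights and its input, and returns the most frequent label. Shrinking the spectral norms of the weights has been proposed as a way to make it both accurate and certifiably robust. We ask how far they can be shrunk, and find an exact threshold. For width $h$ and weight variance $\sigma^2$, it is $\kappa\sigma\sqrt h$ with an explicit constant $\kappa=0.5613\ldots$. The largest depth at which some choice of weights can confidently separate two inputs is logarithmic in $h$ below the threshold, where we determine it up to an additive constant. It is $\Theta(\sqrt h)$ at the threshold. It is $e^{\Theta(h)}$ above the threshold, where the noisy network can simulate arbitrary Boolean circuits. The same constant governs robustness. We prove a certified radius in which the contribution of the weight noise grows exponentially with depth below the threshold, and as the square root of depth at it. This contribution is optimal within a factor of $8$ at large width, and no unbounded growth can be guaranteed above the threshold.
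\end{abstract}

\noindent\textbf{Keywords:} PAC-Bayes, Randomized smoothing, Certified robustness, Spectral regularization, Noise threshold

\section{Introduction}

Randomized smoothing turns a classifier into one with a provable robust radius \citep{lecuyer,cohen}. If a label wins a fraction $p>1/2$ of the vote under input noise $\mathcal N(0,\tau^2\mathbf I)$, it remains the winner within distance $\tau\Phi^{-1}(p)$, where $\Phi$ is the Gaussian distribution function. PAC-Bayesian analyses of networks instead put Gaussian noise on the weights \citep{neyshabur}. \citet{jin} combine the two in the smoothed Majority Vote classifier. They argue that small spectral norms benefit both its generalization and its certified radius, and they design a regularizer accordingly. They also observe that too much regularization harms training accuracy.

This suggests a question: \emph{at a given noise level, how small can the spectral norms be before no choice of weights can classify, and how much robustness is gained on the way?} Their analysis does not reach either part. The weight noise cancels from the divergence that yields their radius. Moreover, the perturbation bound they use needs the noise matrices of an $n$-layer network to be $n$ times smaller than the weight matrices. At the threshold found here, the noise matrices are about $3.56$ times \emph{larger} than the weight matrices in spectral norm.

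The difficulty is that a network can control its own noise. The noise entering a layer is proportional to the norm of the previous activations, and the weights can lower that norm by pushing idle units below zero. We must find the best such strategy among all sequences of matrices. We proceed in three steps.
\begin{enumerate}
\item We show that uniform inhibition of the units achieves the optimal rate of noise suppression (Lem.~\ref{lem:floor}).
\item We convert this noise floor into a certified radius to which every layer contributes, and show that the radius has the optimal order (Thm.~\ref{thm:radius}).
\item We use uniform inhibition to compute reliably above the threshold (Thm.~\ref{thm:circuit}), and determine the usable depth in all three regimes (Thm.~\ref{thm:depth}).
\end{enumerate}
Our contributions are the following.
\begin{itemize}
\item We give what is, to our knowledge, the first exact threshold for reliable computation by spectrally constrained ReLU networks with Gaussian weight noise. We also give a radius that can exceed that of \citet{cohen} by a factor exponential in depth (Sec.~\ref{sec:main}).
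\item We derive a limit on spectral regularization that no training method can avoid. We show that the product of the spectral norms, in contrast to their maximum, has no positive threshold (Sec.~\ref{sec:reg}).
\end{itemize}

\section{Preliminaries}

\textbf{Basic setting.}
Let $\phi(t)=\max\{t,0\}$, and let $f_\w(\x)=\W_n\phi(\W_{n-1}\cdots\phi(\W_1\x))$ have $n\ge2$ layers and $h$ units in each hidden layer. As in \citet{jin}, there are no separate biases. The input dimension $d$ and the number of labels are arbitrary, and inputs are nonzero. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\one$ for an all-ones vector, and $\varphi=\Phi'$. The letters $c,C$ denote positive constants that may change from line to line.

\medskip\noindent\textbf{Smoothed Majority Vote classifier.}
Let $\mathbf u\sim\mathcal N(0,\sigma^2\mathbf I)$ and $\vv\sim\mathcal N(0,\tau^2\mathbf I)$ be independent, with $\sigma>0$ and $\tau\ge0$. The vote for label $y$ is
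\[
p_y(\x)=\pr\big[\arg\max\nolimits_j f_{\w+\mathbf u}(\x+\vv)[j]=y\big],
\]
with ties going to the smallest label. The classifier is $\mathcal G(\x)=\arg\max_yp_y(\x)$. Let $\mathcal W(s,h,n)$ be the class of networks with
\[
\|\W_l\|\le s\,\sigma\sqrt h\qquad(1\le l\le n).
\]
The \emph{usable depth} $n^*(s,h)$ is the largest $n$ for which some network in $\mathcal W(s,h,n)$ gives two inputs different labels, each with a vote above $2/3$.

\medskip\noindent\textbf{Normalized runs.}
Put $\A_l=\W_l/\sigma$ and $\widehat\av=\av/\|\av\|$, with $\widehat{\mathbf 0}=\mathbf 0$. Given independent standard Gaussian vectors $\G=(\G_0,\dots,\G_n)$, the \emph{run} from $\x$ is
\begin{equation}\label{eq:run}
\m_1=\A_1\widehat{(\x+\tau\G_0)},\qquad \y_l=\m_l+\G_l,\qquad \z_l=\frac{\phi(\y_l)}{\sqrt h},\qquad \m_{l+1}=\A_{l+1}\widehat{\z}_l .
\end{equation}
Write $N_l=\|\z_l\|$. If $\mathbf U_l$ is the noise matrix of layer $l$ and $\av\neq\mathbf 0$ is its input, then $(\W_l+\mathbf U_l)\av=\sigma\|\av\|(\A_l\widehat\av+\mathbf U_l\widehat\av/\sigma)$. The vector $\mathbf U_l\widehat\av/\sigma$ is standard Gaussian and independent of the earlier layers. By homogeneity of $\phi$, we may thus take the pre-activations of the noisy network to be positive multiples of the $\y_l$ until some $N_l=0$. In that event we say that the run \emph{dies}, and the network outputs zero. In $\mathcal W(s,h,n)$ we always have $\|\m_l\|\le s\sqrt h$.

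\medskip\noindent\textbf{The critical constant.}
For $g\sim\mathcal N(0,1)$, let
\[
\mu(t)=\E\phi(t+g)=t\Phi(t)+\varphi(t),\qquad \psi(t)=\E\phi(t+g)^2=\Phi(t)+t\mu(t).
\]
Then $\mu'=\Phi$ and $\psi'=2\mu$. By Cauchy--Schwarz,
\begin{equation}\label{eq:ratio}
0\le(\mu/\sqrt\psi)'=(\Phi\psi-\mu^2)/\psi^{3/2}\le\Phi/\sqrt\psi .
\end{equation}
Hence each $s>0$ determines a unique $b>0$ with $b=s\,\mu(-b)/\sqrt{\psi(-b)}$. It increases with $s$ and satisfies $b\le s/\sqrt\pi$. Define
\[
T=\psi(-b),\qquad \rho=\frac{s}{\sqrt T}=\frac{b}{\mu(-b)},\qquad \Gamma_n=\sum_{l=0}^{n-1}\rho^{-2l}.
\]
The rate $\rho$ increases with $s$. It equals $1$ at $s=\kappa$, where
\[
b_*=\mu(-b_*)=0.2760\ldots,\qquad \kappa=\sqrt{\psi(-b_*)}=0.5613\ldots .
\]

\noindent\textbf{Gaussian shifts.}
We use the composition theorem of Gaussian differential privacy in the following form.

\begin{lem}[\citealp{dong}]\label{lem:gdp}
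Let $\G'_l=\G_l+\bm\xi_l$, where $\bm\xi_l$ is a measurable function of $\G_0,\dots,\G_{l-1}$ and $\|\bm\xi_l\|\le\zeta_l$ for constants $\zeta_l$. Call $\zeta=(\sum_l\zeta_l^2)^{1/2}$ the \emph{budget}. For every measurable set $E$,
\[
\pr(\G'\in E)\le\Phi\big(\Phi^{-1}(\pr(\G\in E))+\zeta\big)\le\pr(\G\in E)+2\Phi(\zeta/2)-1 .
\]
\end{lem}
Their theorem applies because $\bm\xi_l$ can also be computed from $\G'_0,\dots,\G'_{l-1}$. We also use the Gaussian Poincar\'e and concentration inequalities: an $\ell$-Lipschitz function $X$ of a standard Gaussian vector has $\operatorname{Var}X\le\ell^2$ and $\E e^{\theta(X-\E X)}\le e^{\theta^2\ell^2/2}$.

\section{Main results}\label{sec:main}

\subsection{Sketch}

Layer $l+1$ can amplify a normalized signal by at most about $s/N_l$. Idle units with mean pre-activation zero give $N_l\approx1/\sqrt2$. If they inhibit one another uniformly, their mean settles at $-b$ and $N_l$ falls to $\sqrt T$, so the gain per layer is $\rho$. We show that for $s\le\kappa$ no network sustains a larger gain. The outcome is summarized below.
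\begin{tcolorbox}
\centering
\begin{tabular}{lccc}
 & $s<\kappa$ & $s=\kappa$ & $s>\kappa$\\[3pt]
Usable depth & $\dfrac{\ln h}{2\ln(1/\rho)}+O(1)$ & $\Theta(\sqrt h)$ & $e^{\Theta(h)}$\\[10pt]
Growth in $n$ of the radius due to weight noise & $\rho^{-n}$ & $\sqrt n$ & bounded
\end{tabular}
\end{tcolorbox}

\subsection{Elaboration}

We begin with the noise floor. The quantity $Z_l=\|\phi(\y_l)-\phi(\G_l-b\one)\|/\sqrt h$ measures how far layer $l$ is from uniform inhibition. Call a run \emph{good through layer $L$} if
\begin{equation}\label{eq:good}
\prod_{l=i}^jN_l\ \ge\ \frac14\prod_{l=i}^j\sqrt{T\,(1+Z_l^2/8)}\qquad\text{for all }1\le i\le j\le L .
\end{equation}
Such a run does not die in these layers.

\begin{lem}\label{lem:floor}
Let $s\le\kappa$ and $L\le\sqrt h/48$. Let $\m_1\in\R^h$ and $\A_2,\dots,\A_L\in\R^{h\times h}$ have norms at most $s\sqrt h$. The run from $\m_1$ is good through layer $L$ with probability at least $1-\eta_L$, where $\eta_L=\exp(-h/(1024L))$.
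\end{lem}
\noindent\textbf{Sketch of proof.}
\emph{A single $N_l$ can be smaller than $\sqrt T$, so the bound has to be amortized. We find a concave quadratic $V$ of the average coordinate $\bar m_l$ of $\m_l$ such that $N_l^2V(\bar m_{l+1})\ge TV(\bar m_l)+Z_l^2/16$, up to sampling error. The factors $V$ telescope. See App.~\ref{app:floor}.}\hfill$\square$

\medskip
Two good runs therefore move apart at rate at most $\rho$. An input perturbation can then be absorbed partly by the input noise and partly by the noise of each layer.

\begin{thm}\label{thm:radius}
\emph{(i)} Let $s\le\kappa$ and $n\le\sqrt h/48$, and take any network in $\mathcal W(s,h,n)$. For an input $\x$ and any $r>0$, put
\[
\te^2=\tau^2+\frac{r^2\,\Gamma_n}{64\,s^2h},\qquad \eta=\eta_n+\pr(\|\x+\vv\|<r).
\]
If $p_y(\x)>\frac12+2\eta$, then $\mathcal G(\x+\varp)=y$ for every input $\x+\varp$ with
\[
\|\varp\|<\te\Big(\Phi^{-1}\big(p_y(\x)-\eta\big)-\Phi^{-1}\big(\tfrac12+\eta\big)\Big).
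\]
\emph{(ii)} Fix $s\le\kappa$, $n\ge2$, $p\in(\frac12,1)$ and $\tau_0\ge0$. Let $\tau=\tau_0/(s\sqrt h)$ and $h\to\infty$. There are networks in $\mathcal W(s,h,n)$ and inputs $\x$, with $\|\x+\vv\|\to1$ in probability and top vote tending to $p$, such that $\mathcal G$ changes within distance
\[
(1+o(1))\sqrt{\tau^2+\frac{\Gamma_n}{s^2h}}\;\Phi^{-1}(p)
\]
of $\x$. For $s>\kappa$, this holds with $\Gamma_n$ replaced by $1/(1-\kappa^2/s^2)$.
\end{thm}
\noindent\textbf{Sketch of proof.}
\emph{For (i), we shift the noise of the perturbed run until it merges with the original run, as in privacy amplification by iteration \citep{feldman}. For (ii), two units relay the signal while the others inhibit one another. See Apps.~\ref{app:radius} and~\ref{app:pool}.}\hfill$\square$

\begin{rem}
The scaling of $\tau$ in (ii) makes the two sources of noise comparable. For any $\tau>0$, the choice $r=\tau\sqrt d/2$ has $\pr(\|\x+\vv\|<r)\le\pr(\chi^2_d<d/4)\le e^{-d/4}$. Up to the correction $\eta$, part (i) then multiplies the radius of \citet{cohen} by $\sqrt{1+d\,\Gamma_n/(256s^2h)}$, for the same classifier and the same votes. Their optimality theorem is not contradicted, since it allows arbitrary base classifiers.
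\end{rem}

Next we turn to $s>\kappa$. A \emph{circuit of width $k$ and depth $D$} has $k$ input bits followed by $D\ge1$ levels of $k$ gates. Each gate is the NOR of at most two values from the previous level, each value feeds at most two gates, and the output is the first gate of the last level. Every Boolean circuit can be put in this form with polynomial overhead. Encode $\mathbf q\in\{0,1\}^k$ as the unit vector $\x_{\mathbf q}=2^{-1/2}\big(1,(2\mathbf q-\one)/\sqrt k\big)$.

\begin{thm}\label{thm:circuit}
Let $s>\kappa$ and $\tau=0$. There are $K\in\mathbb N$ and $c,C>0$, depending only on $s$, with the following property. For every $h$ and every circuit of width $k$ and depth $D$, some network in $\mathcal W(s,h,(K+1)D+2)$ gives the correct output a vote of at least $1-CkDe^{-ch/k}$ on every $\x_{\mathbf q}$.
\end{thm}
\noindent\textbf{Sketch of proof.}
\emph{The inhibited units keep $N_l$ near $\kappa$, and their average supplies the constant that a NOR gate needs. The spare gain $s/\kappa$ restores the amplitude lost in each gate. See App.~\ref{app:circuit}.}\hfill$\square$

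\medskip
So width $O(k\ln(2kD))$ suffices for reliable computation. Our main theorem shows that the constant $\kappa$ cannot be lowered, and that the conclusion fails at $\kappa$ itself.

\begin{thm}\label{thm:depth}
Fix $s>0$ and let $h\to\infty$. For any $\sigma>0$ and $\tau\ge0$,
\[
n^*(s,h)=\begin{cases}
\dfrac{\ln h}{2\ln(1/\rho)}+O(1),& s<\kappa,\\[8pt]
\Theta(\sqrt h),& s=\kappa,\\[2pt]
e^{\Theta(h)},& s>\kappa,
\end{cases}
\]
with constants depending only on $s$. Moreover, for each $\epsilon>0$, beyond a depth of the same form with constants depending on $s$ and $\epsilon$, every network in the class has $|p_y(\x)-p_y(\x')|\le\epsilon$ for all $\x,\x',y$.
\end{thm}
\noindent\textbf{Sketch of proof.}
\emph{The delicate case is $s=\kappa$, where $\rho=1$. Two runs that are far apart cannot both be close to uniform inhibition, so the terms $Z_l$ in \eqref{eq:good} still force them together. After $L$ layers their distance is $O(\sqrt{h/L})$, and another $L$ layers hide a distance of order $\sqrt L$. These balance at $L\asymp\sqrt h$. See App.~\ref{app:depth}.}\hfill$\square$

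\section{Limits of spectral regularization}\label{sec:reg}

Suppose that training brings all spectral norms below $s\sigma\sqrt h$ for some $s<\kappa$. By Thm.~\ref{thm:radius}, each further layer multiplies the weight-noise part of the radius, at a given vote, by at least $1/\rho$. By Thm.~\ref{thm:depth}, this can continue for only $\ln h/(2\ln(1/\rho))+O(1)$ layers. After that, the Gibbs classifier has error at least $(1-\epsilon)/2$ on every sample with balanced binary labels. No choice of prior can then make a PAC-Bayesian bound on its risk informative.

These statements concern the largest spectral norm. The bounds of \citet{neyshabur} and \citet{jin} are instead expressed through the product of the norms. The product has no positive threshold.

\begin{prop}\label{prop:product}
For every $s>0$, Thm.~\ref{thm:circuit} holds with $K=1$ if the constraint on each layer is replaced by $(\prod_{l=1}^n\|\W_l\|)^{1/n}\le s\sigma\sqrt h$.
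\end{prop}
\noindent\textbf{Sketch of proof.}
\emph{A layer of norm about $t\sigma\sqrt h$ can lower the noise entering the next layer by a factor $e^{-\Omega(t^2)}$. That next layer then needs only a tiny norm. See App.~\ref{app:product}.}\hfill$\square$

\section{Conclusion}

The value $\kappa\sigma\sqrt h$ separates spectral norms at which depth yields certified robustness and eventually erases the input from those at which arbitrary computation survives the noise. Our results concern wide, fully connected ReLU networks without separate biases. The numerical constants in Lem.~\ref{lem:floor} are too conservative for practical widths, and we report no experiments. Thm.~\ref{thm:depth} limits confident classification: beyond the usable depth, $\mathcal G$ may still depend on its input through nearly tied votes.

\appendix

\section{Discussion of related work}

\textbf{Randomized smoothing.}
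\citet{lecuyer} allow noise in a hidden layer and calibrate it to the sensitivity of the preceding layers. \citet{cohen} find the optimal radius for Gaussian input noise and an arbitrary base classifier. \citet{lyu} certify multi-step defenses through the composition theorem of \citet{dong}. The classifier studied here is that of \citet{jin}, but none of our proofs uses their results. The idea of spreading a shift over noisy contractive steps is due to \citet{feldman}; see \citet{bok} for Gaussian differential privacy. In those works, contraction follows from assumptions on each step. Here single steps may expand, and Lem.~\ref{lem:floor} supplies the sharp amortized rate.

\medskip\noindent\textbf{Signal propagation.}
Moving weight noise to the pre-activations, as in \eqref{eq:run}, is the local reparameterization of \citet{kingma}. \citet{schoenholz} and \citet{pretorius} derive mean-field depth scales for randomly initialized networks, including noisy ones. \citet{coker} show that wide variational networks with odd activations ignore their data, and give a counterexample for ReLU. \citet{he} apply strong data processing inequalities to noisy layers, with coefficients that weaken as the width grows. In contrast, we optimize over all ReLU weights of a given spectral norm and obtain the exact rate, which does not depend on the width.

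\medskip\noindent\textbf{Reliable computation.}
Alternating logic with restoration goes back to \citet{vn}. Exact thresholds are known for some models of noisy Boolean formulas \citep{hajek,evans}. \citet{zlokapa} construct fault-tolerant networks under synaptic failures and Gaussian neuron noise, and note that this bounds the threshold from one side only. In our model the construction and the converse meet. The three regimes of Thm.~\ref{thm:depth} resemble the mixing times of the mean-field Ising model, counted in sweeps \citep{levin}. That result concerns one explicit chain, whereas ours holds over all admissible sequences of matrices.

\section{Proofs}

\subsection{Proof for Lem.~\ref{lem:floor}}\label{app:floor}

\textbf{Constants.}
The equation for $b_*$ reads $b_*=\varphi(b_*)/(1+\Phi(-b_*))$. Since $\varphi\le0.4$, we get $b_*\le0.4$ and $\Phi(-b_*)\ge0.34$. Hence $b_*/\varphi(b_*)\le3/4$ and $b_*\le0.3$, so $\kappa^2=\Phi(-b_*)-b_*^2\ge0.38-0.09$. For $s\le\kappa$ we have $b\le b_*$, and therefore
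\[
\lambda:=b/\varphi(b)\le\tfrac34,\qquad \tfrac14<\kappa^2\le T\le\tfrac12 .
\]
Define $V(t)=1-\lambda t^2/s^2$. It lies in $[\frac14,1]$ when $|t|\le s$.

\medskip\noindent\textbf{A convexity inequality.}
Let $\omega(t)=\E(\phi(t+g)-\phi(g-b))^2$ and $F=\psi-\lambda\mu^2-\omega/16$. We claim that every $\m\in\R^h$, with average coordinate $\bar m$, satisfies
\begin{equation}\label{eq:jensen}
\frac1h\sum_{i=1}^hF(\m[i])\ge T\,V(\bar m).
\end{equation}
Cauchy--Schwarz for the covariance of $g$ and $1_{\{g\le t\}}$ gives $\varphi^2\le\Phi(1-\Phi)$. Also $t\varphi(t)\le\frac14$. Thus $\Phi^2+\mu\varphi=\Phi^2+t\varphi\Phi+\varphi^2\le\frac54\Phi$, and
\[
(\psi-\lambda\mu^2)''=2\Phi-2\lambda(\Phi^2+\mu\varphi)\ge\Phi/8=\psi''/16 .
\]
Next, $(\psi-\omega)'(t)=2\E[\phi(g-b)1_{\{g>-t\}}]$ is nondecreasing. So $F=(\psi-\lambda\mu^2-\psi/16)+(\psi-\omega)/16$ is convex.

We have $\omega(-b)=\omega'(-b)=0$ and $Tb^2/s^2=\mu(-b)^2$. The choice of $\lambda$ gives $1-\lambda\Phi(-b)=\lambda\mu(-b)/b$. Consequently,
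\[
F(-b)=TV(-b),\qquad F'(-b)=2\mu(-b)\big(1-\lambda\Phi(-b)\big)=2\lambda\mu(-b)^2/b=TV'(-b).
\]
The convex function $F$ and the concave function $TV$ share a tangent, so $F\ge TV$ everywhere. Jensen's inequality gives \eqref{eq:jensen}.

\medskip\noindent\textbf{One layer.}
Put $V_l=V(\bar m_l)$ for $l\le L$ and $V_{L+1}=1$. All of these lie in $[\frac14,1]$. Put $\mathbf e_l=\A_{l+1}^\top\one/(sh)$ for $l<L$ and $\mathbf e_L=\mathbf 0$, so that $\|\mathbf e_l\|\le1$. For $l<L$ we have $\bar m_{l+1}=s\langle\mathbf e_l,\widehat\z_l\rangle$. Hence, for all $l\le L$,
\[
X_l:=N_l\sqrt{V_{l+1}}=\big(\|\z_l\|^2-\lambda\langle\mathbf e_l,\z_l\rangle^2\big)^{1/2}.
\]
The right side is a norm of $\z_l$ dominated by the Euclidean norm. Condition on the layers before $l$. Then $X_l$, $\langle\mathbf e_l,\z_l\rangle$ and $Z_l$ are $h^{-1/2}$-Lipschitz functions of $\G_l$. For $Z_l$, this holds because $g\mapsto\phi(t+g)-\phi(g-b)$ has slopes in $\{-1,0,1\}$. Two applications of the Poincar\'e inequality, followed by \eqref{eq:jensen}, give
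\[
(\E X_l)^2\ge\E\|\z_l\|^2-\lambda\|\E\z_l\|^2-\frac2h
=\frac1h\sum_i(\psi-\lambda\mu^2)(\m_l[i])-\frac2h
\ge TV_l+\frac{\E Z_l^2}{16}-\frac2h .
\]
Let $Y_l=(TV_l+Z_l^2/16)^{1/2}$. It follows that $\E X_l\ge(\E Y_l^2)^{1/2}-\sqrt{2/h}\ge\E Y_l-\sqrt{2/h}$. Both $Y_l-X_l$ and $\epsilon_l:=\max\{Y_l-X_l,0\}$ are $\frac54h^{-1/2}$-Lipschitz. Thus $\E\epsilon_l\le(\sqrt2+\frac54)/\sqrt h\le3/\sqrt h$, and
\[
\E\big[e^{\theta\epsilon_l}\mid\text{earlier layers}\big]\le\exp\big(3\theta/\sqrt h+\theta^2/h\big)\qquad(\theta\ge0).
\]

\noindent\textbf{All layers.}
Since $3L/\sqrt h\le\frac1{16}$, the Chernoff bound gives $\pr(\sum_{l\le L}\epsilon_l>\frac18)\le\eta_L$. Assume that $\sum_l\epsilon_l\le\frac18$. Using $Y_l\ge\frac14$, $V_l\le1$ and $T\le\frac12$, we obtain
\[
N_l\sqrt{V_{l+1}}\ge(1-4\epsilon_l)Y_l\ge(1-4\epsilon_l)\sqrt{V_l}\,\sqrt{T(1+Z_l^2/8)} .
\]
Multiply over $i\le l\le j$. As $\prod_l(1-4\epsilon_l)\ge\frac12$ and $\sqrt{V_i/V_{j+1}}\ge\frac12$, this proves \eqref{eq:good}.\hfill$\square$

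\subsection{Proof for Thm.~\ref{thm:radius}(i)}\label{app:radius}

Consider two runs of one network, driven by $\G$ and $\G'$, and mark the second by primes. Put $\Delta_l=\|\m_l-\m'_l\|$ and $\gamma_l=s/\sqrt{N_lN'_l}$. For nonzero vectors,
\[
\|\av-\av'\|^2=(\|\av\|-\|\av'\|)^2+\|\av\|\|\av'\|\,\|\widehat\av-\widehat\av'\|^2 .
\]
Therefore, as long as both runs are good,
\begin{equation}\label{eq:gain}
\Delta_{l+1}\le\gamma_l\sqrt h\,\|\z_l-\z'_l\|\le\gamma_l\|\y_l-\y'_l\|,\qquad \prod_{l=i}^j\gamma_l\le4\rho^{j-i+1}.
\end{equation}

\begin{lem}\label{lem:steer}
Fix $\Delta\ge0$ and layers $i\le j$. There are shifts $\bm\xi_i,\dots,\bm\xi_j$ as in Lem.~\ref{lem:gdp}, with budget $4\Delta/\sqrt{\Gamma_{j-i+1}}$, such that $\y_j=\y'_j$ whenever $\Delta_i\le\Delta$ and both runs are good through layer $j-1$.
\end{lem}
\begin{proof}
Let $\zeta_l=4\Delta\rho^{-(l-i)}/\Gamma_{j-i+1}$, which gives the stated budget. Let $\bm\xi_l$ be the projection of $\m_l-\m'_l$ onto the centered ball of radius $\zeta_l$. Then $\|\y_l-\y'_l\|=\max\{\Delta_l-\zeta_l,0\}$, and once the runs agree they continue to agree. If $\y_j\ne\y'_j$, then $\Delta_l>\zeta_l$ for all $i\le l\le j$. With $Q_l=\prod_{i\le a<l}\gamma_a\le4\rho^{l-i}$, iterating \eqref{eq:gain} yields
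\[
0<\frac{\Delta_j-\zeta_j}{Q_j}\le\Delta_i-\sum_{l=i}^j\frac{\zeta_l}{Q_l}\le\Delta-\sum_{l=i}^j\frac{\zeta_l}{4\rho^{l-i}}=0,
\]
a contradiction.
\end{proof}

Now run the network from $\x$ and from $\x'=\x+\varp$. Put $\nu^2=\te^2-\tau^2$ and $\bm\xi_0=-\tau\varp/\te^2$. The two noisy inputs then differ by $\nu^2\varp/\te^2$. Since $\|\widehat\av-\widehat\av'\|\le2\|\av-\av'\|/\|\av\|$, on the event $\|\x+\tau\G_0\|\ge r$ we have
\[
\Delta_1\le\Delta:=\frac{2s\sqrt h\,\nu^2\|\varp\|}{r\,\te^2}.
\]
Apply Lem.~\ref{lem:steer} to layers $1,\dots,n$. Its budget is $\nu\|\varp\|/\te^2$. Together with $\bm\xi_0$, the total budget is $\|\varp\|/\te$.

Let $E$ be the set of noise values for which $\|\x+\tau\G_0\|\ge r$ and the run from $\x$ is good through layer $n-1$ and predicts $y$. Let $E'$ be the set for which the run from $\x'$ predicts $y$ or is not good through layer $n-1$. Lem.~\ref{lem:floor}, applied conditionally on $\G_0$, gives
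\[
\pr(\G\in E)\ge p_y(\x)-\eta,\qquad\pr(\G\in E')\le p_y(\x')+\eta .
\]
By construction, $\G\in E$ implies $\G'\in E'$. If $p_y(\x')\le\frac12$, Lem.~\ref{lem:gdp} therefore gives
\[
\Phi^{-1}(p_y(\x)-\eta)\le\Phi^{-1}(\tfrac12+\eta)+\|\varp\|/\te ,
\]
contrary to the assumption on $\varp$. So $p_y(\x')>\frac12$.\hfill$\square$

\subsection{Inhibited networks and proof for Thm.~\ref{thm:radius}(ii)}\label{app:pool}

Divide each hidden layer into $k\le h/2$ \emph{signal} units and a \emph{pool} of $h-k$ units. For $\av\in\R^h$, write $\av_{\le k}$ for its signal part and $\pool(\av)$ for its average over the pool. Our constructions use matrices of the form
\begin{equation}\label{eq:layer}
\A\av=t\sqrt h\,\big(\mathbf B\av_{\le k}+\pool(\av)\mathbf c,\ -\pool(\av)\one\big).
\end{equation}
They satisfy $\|\A\|\le t\sqrt h\,(\max\{1,\|\mathbf B\|\}+\|\mathbf c\|\sqrt{2/h})$. Suppose $\m_l=(\Sv_l,-\beta_l\one)$ with $\beta_l\ge0$. Let $\gv_l$ be the signal part of $\G_l$ (all of $\G_l$ at the output layer), and let $\alpha_l=\pool(\phi(\y_l))$. After a layer \eqref{eq:layer}, $\m_{l+1}$ has the same form, with
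\begin{equation}\label{eq:dyn}
\Sv_{l+1}=\frac t{N_l}\big(\mathbf B\phi(\Sv_l+\gv_l)+\alpha_l\mathbf c\big),\qquad\beta_{l+1}=\frac{t\alpha_l}{N_l}.
\end{equation}

\noindent\textbf{Sampling error.}
Let $\chi_l=|\alpha_l-\mu(-\beta_l)|+|\pool(\phi(\y_l)^2)-\psi(-\beta_l)|$, where the square is taken coordinatewise. Given the earlier layers, these are deviations of averages of independent variables dominated by $|g|$ and $g^2$. A variance bound and Bernstein's inequality give, with absolute constants,
\begin{equation}\label{eq:chi}
\E\chi_l\le C/\sqrt h,\qquad\pr(\chi_l>a)\le4e^{-cha^2}\quad(0<a\le1).
\end{equation}
Including the signal units, we have
\begin{equation}\label{eq:delta}
\delta_l:=|\alpha_l-\mu(-\beta_l)|+|N_l^2-\psi(-\beta_l)|\le\chi_l+\frac{k+\|\phi(\Sv_l+\gv_l)\|^2}{h}.
\end{equation}

\noindent\textbf{Stability of the pool.}
Let $t\le\kappa$, and take $b$ and $T$ at the parameter $t$. The map $\beta\mapsto t\mu(-\beta)/\sqrt{\psi(-\beta)}$ fixes $b$. By \eqref{eq:ratio}, its slope has absolute value at most $\frac12$ on $[0,b_*]$, and at most $\frac34$ on a slightly longer interval independent of $t$. On that interval $\mu(-\beta)$ and $\psi(-\beta)$ are bounded away from zero. Hence there are absolute constants $\delta_0,C_0>0$ such that, if $|\beta_l-b|\le\delta_0$ and $\delta_l\le\delta_0$, then
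\begin{equation}\label{eq:stable}
|\beta_{l+1}-b|\le\tfrac34|\beta_l-b|+C_0\delta_l,\qquad
\Big|\ln\frac{N_l}{\sqrt T}\Big|+|\alpha_l-\mu(-b)|\le C_0(|\beta_l-b|+\delta_l).
\end{equation}

\noindent\textbf{The relay network.}
Take $k=2$ and $d=3$. Let $\A_1(x_0,x_1,x_2)=(s\sqrt h\,x_1,s\sqrt h\,x_2,-\theta x_0\one)$, where $0\le\theta\le s$. In layers $2,\dots,n-1$, use \eqref{eq:layer} with $t=\min\{s,\kappa\}$, $\mathbf B=(s/t)\mathbf I$ and $\mathbf c=\mathbf 0$. Let $\A_n\av=s\sqrt h\,\av_{\le2}$. This network lies in $\mathcal W(s,h,n)$ and obeys
\begin{equation}\label{eq:relay}
\Sv_{l+1}=\frac s{N_l}\phi(\Sv_l+\gv_l),\qquad\y_n=\Sv_n+\gv_n .
\end{equation}
Write $P_l=\prod_{j<l}(s/N_j)$.

\medskip\noindent\textbf{Proof of (ii).}
Take $\theta=b$, with $b$ and $T$ at the parameter $t$. Put $\varrho=s/\sqrt T$, which is $\rho$ if $s\le\kappa$ and $s/\kappa$ otherwise. For fixed $a\in\R$, consider
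\[
\x_a=\Big(1,\ \frac{h^{1/4}+a/\sqrt2}{s\sqrt h},\ \frac{h^{1/4}-a/\sqrt2}{s\sqrt h}\Big).
\]
As $h\to\infty$, we have $\|\x_a+\vv\|\to1$ in probability. Induction on $l$, using \eqref{eq:chi}--\eqref{eq:relay}, shows that $\beta_l\to b$, $s/N_l\to\varrho$ and $h^{-1/4}\Sv_l\to\varrho^{l-1}\one$ in probability. So, with probability tending to one, $\phi$ acts as the identity on all signal units. The offsets $h^{1/4}$ then cancel exactly in the difference of the two outputs. That difference, divided by $\sqrt2P_n$, converges in law to $\mathcal N(a,\Sigma^2)$, where $\Sigma^2=\tau_0^2+\sum_{l=0}^{n-1}\varrho^{-2l}$.

The vote for the first label thus tends to $\Phi(a/\Sigma)$. Take $a=\Sigma\Phi^{-1}(p)$. For each fixed $a'<0$, the input $\x_{a'}$ eventually receives the other label, and $\|\x_a-\x_{a'}\|=(a-a')/(s\sqrt h)$. Let $a'\uparrow0$. For $s>\kappa$, bound the geometric sum by $1/(1-\kappa^2/s^2)$.\hfill$\square$

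\subsection{Proof for Thm.~\ref{thm:circuit}}\label{app:circuit}

Choose $K$ with $4^{1/K}<s/\kappa$. Let $\epsilon>0$ be small in terms of $s$, and put $\Lambda=\epsilon\sqrt{h/k}$. We may assume $k\le\epsilon^2h$, since otherwise the claim is vacuous for $c\le\epsilon^2$ and $C\ge e$.

\medskip\noindent\textbf{Construction.}
The first layer maps $(x_0,\av)$ to $(\sqrt{2k}\,\Lambda\av,-\sqrt2\,b_*x_0\one)$. On $\x_{\mathbf q}$ it gives $\Sv_1=\Lambda(2\mathbf q-\one)$ and $\beta_1=b_*$. For a level of the circuit, let $\mathbf H\in\{0,1\}^{k\times k}$ record the inputs of each gate. Its row and column sums are at most $2$, so $\|\mathbf H\|\le2$. Implement the level by $K+1$ layers \eqref{eq:layer} with $t=\kappa$:
\begin{itemize}
\item one logic layer, with $\mathbf B=-\mathbf H/2$ and $\mathbf c=\Lambda\one/(4b_*)$;
\item $K$ amplifying layers, with $\mathbf B=4^{1/K}\mathbf I$ and $\mathbf c=\mathbf 0$.
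\end{itemize}
The output layer, for labels $0$ and $1$, is $\A_n\av=\kappa\sqrt h\,(\Lambda\pool(\av)/(4b_*),\av[1])$. Since $\sqrt2\,b_*<\kappa$, all these matrices have norm at most $s\sqrt h$ for small $\epsilon$.

\medskip\noindent\textbf{Ideal dynamics.}
Put $\ov_l=\phi(\Sv_l+\gv_l)/\Lambda$. A coordinate encodes $0$ if it lies in $[0,\frac1{16}]$, and $1$ if it lies in $[\frac12,2]$. If we had $N_l=\kappa$, $\alpha_l=b_*$ and no signal noise, the two kinds of layer would act by
\[
\ov\mapsto\phi(\tfrac14\one-\tfrac12\mathbf H\ov),\qquad\ov\mapsto4^{1/K}\ov .
\]
They are $1$-Lipschitz and $4^{1/K}$-Lipschitz in $\|\cdot\|_\infty$. A whole level would act by $\ov\mapsto\phi(\one-2\mathbf H\ov)$, with intermediate values in $[0,1]$. A gate would output $0$ if one of its inputs encodes $1$, and a value in $[\frac34,1]$ otherwise. An error of at most $\frac1{16}$ per level therefore leaves the encoding correct.

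\medskip\noindent\textbf{Actual dynamics.}
By \eqref{eq:chi} and the Gaussian tail bound, outside an event of probability $CkDe^{-ch/k}$ we have $\chi_l\le\epsilon^2$ and $\|\gv_l\|_\infty\le\epsilon^2\Lambda$ in all layers. Assume this. We show by induction that
\[
\|\ov_l\|_\infty\le2,\qquad|\beta_l-b_*|\le24C_0\epsilon^2,
\]
and that each completed level is correctly encoded. This holds for $l=1$. If it holds up to layer $l$, then \eqref{eq:delta} gives $\delta_l\le6\epsilon^2$. So \eqref{eq:stable} preserves the bound on $\beta$, and gives $N_l=\kappa+O(\epsilon^2)$ and $\alpha_l=b_*+O(\epsilon^2)$. By \eqref{eq:dyn}, the next layer differs from its ideal map by $O(\epsilon^2)$ in $\|\cdot\|_\infty$. The error accumulated since the start of the current level is at most $4(K+1)\cdot O(\epsilon^2)\le\frac1{16}$, which completes the induction.

Finally, $\y_n/\Lambda$ is within $O(\epsilon^2)$ of $(\frac14,\ov_{n-1}[1])$, so the prediction is correct.\hfill$\square$

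\subsection{Proof for Thm.~\ref{thm:depth}}\label{app:depth}

We first prove a converse and a matching construction for $s\le\kappa$.

\begin{lem}\label{lem:forget}
Let $s\le\kappa$, $L\le\sqrt h/96$ and $n>2L$. For any network in $\mathcal W(s,h,n)$ and any two starting vectors $\m_1,\m'_1$ of norm at most $s\sqrt h$, the laws of $\y_{2L}$ have total variation distance at most $2\Phi(48\sqrt h/\Gamma_L)-1+2\eta_{2L}$.
\end{lem}
\begin{proof}
Drive the runs by the same noise in layers $1,\dots,L$. In layers $L+1,\dots,2L$, use the shifts of Lem.~\ref{lem:steer} with $\Delta=24\sqrt{h/\Gamma_L}$. The budget is $96\sqrt h/\Gamma_L$. Suppose that both runs are good through layer $2L$. We show that $\Delta_{L+1}\le\Delta$.

For $l\le L$, put $d_l=\|\z_l-\z'_l\|$. Since the noise is shared, $d_l\le\Delta_l/\sqrt h\le2$ and $d_l\le Z_l+Z'_l$. The latter gives $(1+Z_l^2/8)(1+Z_l'^2/8)\ge1+d_l^2/16$. Let $\Pi_i=\prod_{l=i}^L(1+d_l^2/16)$, with $\Pi_{L+1}=1$. By \eqref{eq:gain} and \eqref{eq:good}, for every $i\le L$,
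\[
\frac{\Delta_{L+1}}{\sqrt h}\le d_i\prod_{l=i}^L\gamma_l\le4\rho^{L-i+1}d_i\,\Pi_i^{-1/4}.
\]
As $d_i\le2$, we have $\sqrt{1+d_i^2/16}-1\ge d_i^2/36$. Therefore
\[
\frac{\Delta_{L+1}^2}{h}\,\rho^{-2(L-i+1)}\le16d_i^2\,\Pi_i^{-1/2}\le576\big(\Pi_{i+1}^{-1/2}-\Pi_i^{-1/2}\big).
\]
Summing over $i$ and using $\rho\le1$ gives $\Delta_{L+1}^2\Gamma_L\le576h$, as required. Hence $\y_{2L}=\y'_{2L}$.

Given a measurable set $J\subseteq\R^h$, let $E$ be the set of noise values for which the first run is good and $\y_{2L}\in J$. Let $E'$ be the set for which the second run is not good or $\y'_{2L}\in J$. We have shown that $\G\in E$ implies $\G'\in E'$. Lems.~\ref{lem:gdp} and~\ref{lem:floor} now give the claim.
\end{proof}

\begin{lem}\label{lem:keep}
There is an absolute constant $c_0>0$ with the following property. Let $s\le\kappa$, $\tau=0$ and $\rho^{n-1}\Gamma_n\le c_0s\sqrt h$. Then a relay network of depth $n$ gives two inputs different labels, each with a vote of at least $0.98$.
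\end{lem}
\begin{proof}
Put $\Lambda=250\sqrt{\Gamma_n}$. We have $(\rho^{n-1}\Gamma_n)^2=\Gamma_n\sum_{l=0}^{n-1}\rho^{2l}\ge n^2$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:small}
n\le c_0\sqrt h,\qquad\Lambda^2\le\Lambda^2\sum_{l=0}^{n-1}\rho^{2l}\le(250c_0s)^2h .
\end{equation}
Use the two unit inputs $(x_0,\Sv_1/(s\sqrt h))$ with $x_0>0$ and $\Sv_1=(\Lambda,0)$ or $(0,\Lambda)$. For small $c_0$ we have $x_0\ge1/\sqrt\pi$. So $\theta=b/x_0\le s$ is allowed, and it gives $\beta_1=b$.

Let $l_0$ be the first $l\le n$ with $P_l/\rho^{l-1}\notin[\frac12,2]$, where $P_l=\infty$ after death. Let $l_0=n+1$ if there is none. Since $P_l$ is determined before $\gv_l$ is drawn,
\[
\mathbf M_j=\sum_{l\le j,\ l<l_0}\gv_l/P_l
\]
is a martingale with $\E\|\mathbf M_n\|^2\le8\Gamma_n$. By Doob's inequality, $\max_j\|\mathbf M_j\|\le\Lambda/8$ with probability at least $0.99$. By \eqref{eq:chi} and Markov's inequality, $\sum_{l<n}\chi_l\le Cn/\sqrt h$ with probability at least $0.99$. Assume both events.

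Set $\ov_0=\Sv_1$ and $\ov_l=\phi(\Sv_l+\gv_l)/P_l$. For $1\le l<l_0$, \eqref{eq:relay} gives $\ov_l=\phi(\ov_{l-1}+\gv_l/P_l)$. Coordinatewise, this recursion has the solution
\[
\ov_l=\max\Big\{\ov_0+\mathbf M_l,\ \max_{1\le i\le l}(\mathbf M_l-\mathbf M_i)\Big\}.
\]
Hence $\|\ov_l-\ov_0\|_\infty\le\Lambda/4$ and $\|\phi(\Sv_l+\gv_l)\|\le4\Lambda\rho^{l-1}$. By \eqref{eq:delta} and \eqref{eq:small}, the sum of $\delta_l$ over $l<\min\{l_0,n\}$ is at most $Cc_0$. For small $c_0$, induction with \eqref{eq:stable} keeps $|\beta_l-b|\le\delta_0$ over this range. Summing \eqref{eq:stable} then bounds both $\sum_l|\beta_l-b|$ and $\sum_l|\ln(N_l/\sqrt T)|$ by $Cc_0$.

If $l_0\le n$, this gives $|\ln(P_{l_0}/\rho^{l_0-1})|\le Cc_0<\ln2$, a contradiction. So $l_0=n+1$ and $\|\ov_n-\ov_0\|_\infty\le\Lambda/4$. The coordinate that started at $\Lambda$ is therefore the larger output.
\end{proof}

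\noindent\textbf{Lower bounds on $n^*$.}
We may assume $\tau=0$. Indeed, the law of $\y_1$ on input $a\x$ converges in total variation, as $a\to\infty$, to its law on input $\x$ without input noise.

For $s<\kappa$, we have $\rho^{n-1}\Gamma_n\le\rho^{-(n-1)}/(1-\rho^2)$, so Lem.~\ref{lem:keep} applies up to depth $\ln h/(2\ln(1/\rho))-O(1)$. For $s=\kappa$, it applies up to depth $c_0\kappa\sqrt h$. For $s>\kappa$, apply Thm.~\ref{thm:circuit} to a chain of $D=\lfloor e^{ch/2}\rfloor$ negations, with $k=1$.

\medskip\noindent\textbf{Upper bounds on $n^*$.}
It suffices to prove the last assertion of the theorem, since $\epsilon=1/3$ rules out two different labels with votes above $2/3$. We condition on the input noise. If a run has not died by layer $l$, the law of the prediction depends on the past only through $\y_l$.

For $s<\kappa$, choose the least $L$ with $\rho^{-2(L-1)}\ge100\sqrt h/\epsilon$. Then $2L=\ln h/(2\ln(1/\rho))+O(1)$. Each run dies by layer $2L$ with probability at most $\eta_{2L}$. By Lem.~\ref{lem:forget}, for $n>2L$ the votes at any two inputs differ by at most $2\Phi(0.48\epsilon)-1+4\eta_{2L}$. This is at most $\epsilon$ for large $h$.

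For $s=\kappa$, take $L=\lfloor\sqrt h/96\rfloor$, so that $\Gamma_L=L$ and $\eta_{2L}\to0$. For large $h$, Lem.~\ref{lem:forget} bounds the total variation distance by $1-c_1$, for an absolute $c_1>0$. The bound holds for every block of $2L$ consecutive hidden layers and every pair of starting vectors. Couple the runs maximally in each block. After $j$ blocks they still differ with probability at most $(1-c_1)^j$, and one of them has died with probability at most $2j\eta_{2L}$. A constant $j$ depending only on $\epsilon$ therefore suffices, giving depth $O(\sqrt h)$.

For $s>\kappa$, use $-\ln\Phi(-t)\le C(1+t^2)$. Given the past, the run dies in hidden layer $l$ with probability $\prod_i\Phi(-\m_l[i])\ge e^{-C(1+s^2)h}$. After $\lceil e^{C(1+s^2)h}\ln(1/\epsilon)\rceil$ hidden layers, every input yields the zero output with probability at least $1-\epsilon$.\hfill$\square$

\subsection{Proof for Prop.~\ref{prop:product}}\label{app:product}

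Put $t'=4\sqrt{\psi(0)\psi(-t/\sqrt\pi)}/t$, and choose $t$ so large that $2tt'\le s^2$. We use the notation of App.~\ref{app:circuit}, with $\epsilon$ now small in terms of $s$ and $t$.

The first layer maps $(x_0,\av)$ to $(\sqrt{2k}\,\Lambda\av,\mathbf 0)$. Each level consists of a logic layer \eqref{eq:layer} with parameter $t$, $\mathbf B=-\mathbf H/2$ and $\mathbf c=\Lambda\one/(4\mu(0))$, followed by the layer $\av\mapsto t'\sqrt h\,(\av_{\le k},\mathbf 0)$. The output layer is $\av\mapsto\sqrt{\psi(0)h}\,(\Lambda\pool(\av)/(4\mu(0)),\av[1])$. The norms of the two layers of a level have product at most $2tt'h\le s^2h$. Those of the first and last layers have product at most $\sqrt2\,\epsilon h\le s^2h$. So the constraint holds.

Work on the event of App.~\ref{app:circuit}, and let implicit constants depend on $t$. Suppose that $\ov_l$ correctly encodes the input of a level. Then $\beta_l=0$, so \eqref{eq:delta} gives $N_l=\sqrt{\psi(0)}+O(\epsilon^2)$ and $\alpha_l=\mu(0)+O(\epsilon^2)$. By \eqref{eq:dyn},
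\[
\ov_{l+1}=\frac{t}{4\sqrt{\psi(0)}}\,\phi(\one-2\mathbf H\ov_l)+O(\epsilon^2),\qquad\beta_{l+1}=\frac t{\sqrt\pi}+O(\epsilon^2).
\]
Applying \eqref{eq:delta} again gives $N_{l+1}=\sqrt{\psi(-t/\sqrt\pi)}+O(\epsilon^2)$. By the choice of $t'$, we get $\ov_{l+2}=\phi(\one-2\mathbf H\ov_l)+O(\epsilon^2)$ and $\beta_{l+2}=0$. For small $\epsilon$ the error is at most $\frac1{16}$ in each coordinate, so every level is correctly encoded. The output is read as in App.~\ref{app:circuit}.\hfill$\square$

\end{document}
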